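\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Probability-Based Estimation:\\ Exponential Variance Decay from Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a sampler reports the probability of each outcome it draws, Heitzig's
probability-based estimator of the probability of an event is unbiased and
consistent and has exponentially small variance.

We show that the third property follows from the arguments for the first two
by conditioning once. This gives the exact rate and leading constant without
computing or bounding the covariance of any pair of outcomes. The same proof
covers mean estimation and importance sampling.
\end{abstract}

\section{Problem statement}

Let $p$ be a probability distribution on a finite set $\Omega$, and let
$A\subseteq\Omega$ be an event with $m$ elements and probability $\pi$.
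We observe $n\ge1$ independent draws from $p$, each with its probability.
Write $O$ for the set of distinct outcomes drawn and put
$q(\omega)=1-p(\omega)$. Heitzig \cite{heitzig} estimates $\pi$ by
\begin{align}
  \hat\pi_1=\sum_{\omega\in A\cap O}w(\omega),
  \qquad w(\omega)=\frac{p(\omega)}{1-q(\omega)^n},
\end{align}
which is the Horvitz--Thompson estimator \cite{ht} for this way of sampling.
His main result is that $\hat\pi_1$ is unbiased and consistent, and that its
variance $v_1$, which he computes exactly, is asymptotically at most
$m\bar p^2(1-\underline p)^n$. Here $\underline p$ and $\bar p$ are the
smallest and largest values of $p$ on $A$.

Deleting outcomes of probability zero does not affect the estimator and can
only strengthen this bound. If $A$ is then empty or $\Omega$ is a single
point, $\hat\pi_1=\pi$ identically. So we assume $m\ge1$ and
$0<p(\omega)<1$ for all $\omega$. We write $\sim$ when a ratio tends to $1$
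as $n\to\infty$, and prove the result in the following two-sided form.

\paragraph{Theorem.}
{\em The estimator $\hat\pi_1$ is unbiased for every $n$, converges to $\pi$
almost surely, and has variance}
\begin{align}\label{main}
  v_1\sim\sum_{\omega\in A}p(\omega)^2q(\omega)^n
  \le m\bar p^2(1-\underline p)^n .
\end{align}

\section{Benchmark: summing over pairs of outcomes}

The derivation in \cite{heitzig} expands $\E\hat\pi_1^2$ as a double sum,
finds the probability of observing two given outcomes by
inclusion--exclusion, corrects the diagonal, and approximates the result for
large $n$. Braams \cite[eq.~(7)]{braams} obtains the covariances in the same
way.

The shortest earlier route we know is the one used for the missing mass
\cite[Prop.~3.6]{bbo}. One shows that the events $\omega\notin O$ are
negatively correlated (see also \cite{dr}) and discards the off-diagonal
terms. This is already brief, but it yields only an upper bound, and only for
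weights of one sign. For the equivalence in \eqref{main}, or for its analogue
in mean estimation, the discarded terms must still be estimated.

{\em Can we do without the double sum?}

\section{Idea: apply consistency to a sampler that skips one outcome}
\label{proof}

The next three paragraphs are the entire proof of the theorem.

\paragraph{Unbiasedness.}
Each $\omega\in A$ is observed with probability $1-q(\omega)^n$, so its
expected contribution to $\hat\pi_1$ is $p(\omega)$.

\paragraph{Consistency.}
Keep the weights $w$, but let the draws be iid from any fixed distribution,
with support $S\subseteq\Omega$. Almost surely $O=S$ for all large $n$, and
$w(\omega)\to p(\omega)$. Hence
\begin{align}\label{cons}
  \hat\pi_1\to p(A\cap S)
\end{align}
almost surely, and also in expectation, since $0\le\hat\pi_1\le m$.
For the actual sampler $S=\Omega$, and the limit is $\pi$.

\paragraph{Asymptotic variance.}
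The estimator equals a constant minus
$\sum_{\omega\in A}w(\omega)\one_{\omega\notin O}$, and $\hat\pi_1-\pi$ has
mean zero. Therefore
\begin{align}\label{id}
  v_1=\E\bigl[\hat\pi_1(\hat\pi_1-\pi)\bigr]
  =\sum_{\omega\in A}q(\omega)^n\,w(\omega)\,
    \E\bigl[\pi-\hat\pi_1\bigm|\omega\notin O\bigr].
\end{align}
Given $\omega\notin O$, the draws are iid from $p(\cdot)/q(\omega)$ on
$S=\Omega\setminus\{\omega\}$, a distribution that does not depend on $n$.
By \eqref{cons}, the conditional expectation tends to
$\pi-p(A\setminus\{\omega\})=p(\omega)$. So each of the $m$ terms in
\eqref{id} is $(1+o(1))\,p(\omega)^2q(\omega)^n$, which proves \eqref{main}.
\hfill$\square$

\paragraph{Relation to earlier work.}
Identity \eqref{id} is not new. It is the size-bias formula for a variance,
familiar from Stein's method, where conditioning a box to be empty is a
standard example \cite[Sec.~4.3]{ross}. In survey sampling, the mean error
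given that a unit is in or out of the sample is called its conditional bias
\cite{mmm,bhr}. The step we have not seen elsewhere is to read off this bias
from consistency. That step replaces the joint probabilities, the correlation
inequality and the estimate of the off-diagonal terms.

\subsection{Finite samples}\label{finite}

The theorem did not need the exact variance, but \eqref{id} gives that too.
Given $\omega\notin O$, another outcome $\omega'$ is missed with probability
$[1-p(\omega')/q(\omega)]^n$ instead of $q(\omega')^n$. Repeating the
unbiasedness computation with this change gives
\begin{align}\label{bias}
  \E\bigl[\pi-\hat\pi_1\bigm|\omega\notin O\bigr]
  =p(\omega)-\sum_{\omega'\in A\setminus\{\omega\}}w(\omega')
   \left\{q(\omega')^n-\Bigl[1-\frac{p(\omega')}{q(\omega)}\Bigr]^n\right\},
\end{align}
and so
\begin{align}\label{exact}
  v_1&=\sum_{\omega\in A}\frac{p(\omega)^2q(\omega)^n}{1-q(\omega)^n}
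  \nonumber\\
  &\quad-\sum_{\substack{\omega,\omega'\in A\\ \omega\ne\omega'}}
   w(\omega)w(\omega')
   \bigl\{q(\omega)^nq(\omega')^n-[1-p(\omega)-p(\omega')]^n\bigr\}.
\end{align}
This is the formula of \cite{heitzig} once the diagonal terms
$[1-2p(\omega)]^n$ there are cancelled. The braces in \eqref{bias} are
nonnegative because $q(\omega)\le1$. We thus also recover the
negative-correlation bound, valid for every $n$:
\begin{align}\label{bound}
  v_1\le\sum_{\omega\in A}\frac{p(\omega)^2q(\omega)^n}{1-q(\omega)^n}
  \le\frac{m\bar p^2(1-\underline p)^n}{1-(1-\underline p)^n}.
\end{align}

\paragraph{Toy example.}
Toss a fair coin and take $A=\Omega$. Both weights equal
$w=1/(2-2^{1-n})$. If one side is never seen, then $\hat\pi_1=w$. So
\eqref{id} reads $v_1=2\cdot2^{-n}w(1-w)\sim2^{-n-1}$, as \eqref{main}
predicts.

\section{Generalization to mean estimation and importance sampling}

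We treat these two extensions from \cite{heitzig} together. Let
$X:\Omega\to\mathbb{R}$ have mean $\mu$ under $p$, fix a nonrandom reference
point $\xi$, and put
\begin{align}
  y(\omega)=p(\omega)(X(\omega)-\xi),\qquad B=\{\omega:y(\omega)\ne0\}.
\end{align}
Assume $B\ne\emptyset$. Let the draws come from a distribution $p'$ with
$0<p'<1$ on $B$, put $q'=1-p'$, and define
\begin{align}
  \hat\mu=\xi+\sum_{\omega\in B\cap O}w(\omega),
  \qquad w(\omega)=\frac{y(\omega)}{1-q'(\omega)^n}.
\end{align}
Then $\hat\mu$ is unbiased and consistent, and
\begin{align}\label{general}
  \operatorname{Var}\hat\mu\sim\sum_{\omega\in B}y(\omega)^2q'(\omega)^n .
\end{align}

Indeed, each $\omega\in B$ contributes $y(\omega)$ in expectation, and
$\xi+\sum_{\omega\in B}y(\omega)=\mu$. Under any fixed sampler with support
$S$ we have $\hat\mu\to\xi+\sum_{\omega\in B\cap S}y(\omega)$ almost surely,
and in expectation because $|w(\omega)|\le|y(\omega)|/p'(\omega)$. The limit
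is $\mu$ for the sampler $p'$, and $\mu-y(\omega)$ for $p'$ conditioned to
avoid $\omega$. As in \eqref{id},
\begin{align}
  \operatorname{Var}\hat\mu=\sum_{\omega\in B}q'(\omega)^n\,w(\omega)\,
  \E\bigl[\mu-\hat\mu\bigm|\omega\notin O\bigr].
\end{align}
The last two factors both tend to $y(\omega)\ne0$, which proves
\eqref{general}.

Taking $X=\one_A$ and $\xi=0$ gives the importance sampling version of
$\hat\pi_1$. Taking $X=\one_A$, $\xi=1$ and $p'=p$ gives the dual estimator
of \cite{heitzig}.

The signs of the weights played no role, whereas discarding covariances would
be invalid here. For a fair coin with $X=\pm1$, $\xi=0$ and $p'=p$, the
variance is $2^{1-n}w^2$, with $w$ as in the toy example. This exceeds the
sum $2^{1-n}(1-2^{-n})w^2$ of the two individual variances.

\section{Application: deciding a test by simulation}

In the epidemic application of \cite{heitzig}, $\pi$ is the chance that an
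outbreak escapes every test, and the decision depends on whether $\pi$ lies
below a level $\alpha$. Suppose $\pi\ne\alpha$. By Chebyshev's inequality,
using $\hat\pi_1$ in place of $\pi$ changes the decision with probability at
most $v_1/(\pi-\alpha)^2$. By \eqref{main}, this falls exponentially in the
number of simulations. The rate is slow when some trajectories in $A$ are
very unlikely. Even then, inserting
$1-q(\omega)^n\ge np(\omega)q(\omega)^{n-1}$ into \eqref{bound} shows that
$v_1\le\pi/n$ for every $n$. For small $\pi$, this bound is close to the
variance $\pi(1-\pi)/n$ of the relative frequency.

\end{document}
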